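\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}

\newenvironment{proof}[1][Proof]
 {\begin{trivlist}\item[\hskip\labelsep{\bf #1.}]}{{\hfill $\square$}\end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{\LARGE\bf Exact and generic variational principles for saddle points in completely regular topological spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact size of the perturbations in the saddle point variational principle of Kamburova, Marinov and Zlateva, and we prove its generic form. Among the perturbations which close the duality gap, those for which a saddle point fails to exist, to be unique, or to be well-posed form a $\sigma$-porous set, provided the underlying spaces satisfy a topological condition. In each of the three cases we show that the condition is also necessary. A characterization of completely metrizable spaces follows.
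\end{abstract}

\section{Introduction}

A variational principle asserts that an optimization problem acquires a solution after a perturbation from a prescribed class. One then asks how small the perturbation can be, how many perturbations work, and in which spaces this is true. For minimization much is known. The principle of Ekeland \cite{Ek} characterizes complete metric spaces, see \cite{Su}. Deville and Revalski \cite{DR} showed that in several classes of problems the ill-posed ones form a $\sigma$-porous set. In completely regular spaces, Kenderov and Revalski \cite{KR10} obtained a principle with continuous bounded perturbations. Choban, Kenderov and Revalski \cite{CKR} showed that the good perturbations form a residual set whenever one of the players has a winning strategy in a certain topological game.

\smallskip

For supinf problems there is a dense principle in \cite{KR17}, and there are generic principles due to Kenderov and Lucchetti \cite{KL} and, in 2026, to Gaumont, Kamburova and Revalski \cite{GKR}. The latter concern continuous functions and Baire category, and the solutions they provide need not be saddle points. Generic existence of saddle points in complete metric spaces, when the whole function of two variables is allowed to vary, was studied by Zaslavski \cite{Zas}. The closest work to ours is that of Kamburova, Marinov and Zlateva \cite{KMZ}. Let $f(x,y)$ have duality gap $\Delta_f$, and let $x_0$ and $y_0$ be optimal up to $\eps'$ and $\eps''$ in the supinf and the infsup problem. Their main theorem makes $(x_0,y_0)$ a saddle point of $f(x,y)-k(x)+r(y)$, with bounds on $\|k\|_\infty$ and $\|r\|_\infty$ whose sum is $3\eps'+3\eps''+2\Delta_f$. They deduce a dense principle for additively separable $f$.

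\smallskip

We first replace these bounds by the exact values, whose sum is less than $\eps'+\eps''+\Delta_f$ (Theorem~\ref{exact}). This short step shows that the perturbations which produce a saddle point are dense in the complete metric space $Z_f$ of the perturbations which close the gap (Theorem~\ref{dense}). Our main result is Theorem~\ref{main}. It gives existence, uniqueness and well-posedness of the saddle point outside a $\sigma$-porous subset of $Z_f$, for all the functions considered in \cite{KMZ}, and it determines the spaces in which each of these three principles holds. It rests on a correspondence between strategies in the game of \cite{CKR} and $\sigma$-porous sets. Every strategy yields a $\sigma$-porous set (Theorem~\ref{generic}), and for one particular function every $\sigma$-porous set yields a strategy (Theorem~\ref{converse}). In particular, the generic saddle point principle characterizes complete metrizability (Theorem~\ref{metr}), which the corresponding minimization principle does not (Remark~\ref{onevar}).

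\section{Exact variational principle for saddle points}

Throughout, $X$ and $Y$ are nonempty completely regular (Hausdorff) spaces, $C(X)$ is the Banach space of continuous bounded real functions on $X$ with the norm $\|\cdot\|_\infty$, and $\R_+=[0,+\infty)$. We write $\dom\varphi$ for the set where a function $\varphi$ is finite, and call $\varphi$ proper if this set is nonempty. For $f:X\times Y\to[-\infty,+\infty]$ put
\[
v_f(x):=\inf_{y\in Y}f(x,y),\qquad w_f(y):=\sup_{x\in X}f(x,y),
\]
\[
V_f:=\sup_X v_f,\qquad W_f:=\inf_Y w_f,\qquad \Delta_f:=W_f-V_f .
\]
We use the assumptions of \cite{KMZ}:
\begin{itemize}
\item[(A1)] each $f(\cdot,y)$ is upper semicontinuous;
\item[(A2)] $v_f$ is proper and bounded above;
\item[(A3)] each $f(x,\cdot)$ is lower semicontinuous;
\item[(A4)] $w_f$ is proper and bounded below.
\end{itemize}
They imply that $v_f$ is upper semicontinuous, $w_f$ is lower semicontinuous, and $V_f\le W_f$ are finite. A saddle point of $f$ is a pair $(x_0,y_0)$ with $f(x,y_0)\le f(x_0,y_0)\le f(x_0,y)$ for all $x$ and $y$. Equivalently, $v_f(x_0)=V_f=W_f=w_f(y_0)$.

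We recall two known principles.

\begin{theo}[\cite{KR10}]\label{KR}
Let $\varphi:X\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and let $x_0\in\dom\varphi$. There is a nonnegative $h\in C(X)$ with $h(x_0)=0$ and $\|h\|_\infty=\varphi(x_0)-\inf_X\varphi$ such that $x_0$ minimizes $\varphi+h$.
\end{theo}

\begin{theo}[{\cite[Theorem 3.3]{KMZ}}]\label{KMZ}
Let $f$ satisfy {\rm (A1)--(A4)}, and let $v_f(x_0)>V_f-\eps'$ and $w_f(y_0)<W_f+\eps''$. Then $(x_0,y_0)$ is a saddle point of $f(x,y)-k(x)+r(y)$ for some nonnegative $k\in C(X)$, $r\in C(Y)$ with $k(x_0)=r(y_0)=0$ and
\[
\|k\|_\infty<2\eps'+\eps''+\Delta_f,\qquad \|r\|_\infty<\eps'+2\eps''+\Delta_f .
\]
\end{theo}

The optimal form of Theorem~\ref{KMZ} comes from applying Theorem~\ref{KR} directly to the two sections of $f$ through $(x_0,y_0)$.

\begin{theo}\label{exact}
Let $f$ satisfy {\rm (A1)--(A4)}, $x_0\in\dom v_f$ and $y_0\in\dom w_f$. Then $(x_0,y_0)$ is a saddle point of $f(x,y)-k(x)+r(y)$ for some nonnegative $k\in C(X)$, $r\in C(Y)$ with $k(x_0)=r(y_0)=0$ and
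\[
\|k\|_\infty=w_f(y_0)-f(x_0,y_0),\qquad \|r\|_\infty=f(x_0,y_0)-v_f(x_0).
\]
In the setting of Theorem~\ref{KMZ} this gives $\|k\|_\infty+\|r\|_\infty<\eps'+\eps''+\Delta_f$.

Neither norm can be decreased. Moreover, if $z:X\times Y\to\R$ is any bounded function for which $(x_0,y_0)$ is a saddle point of $f+z$, then
\[
\sup z-\inf z\ge w_f(y_0)-v_f(x_0)=\|k\|_\infty+\|r\|_\infty .
\]
\end{theo}

\begin{proof}
The value $f(x_0,y_0)$ lies between $v_f(x_0)$ and $w_f(y_0)$, so it is finite. The functions $-f(\cdot,y_0)$ and $f(x_0,\cdot)$ are lower semicontinuous, with finite infima $-w_f(y_0)$ and $v_f(x_0)$. Theorem~\ref{KR} gives $k$ and $r$ with the stated norms, vanishing at $x_0$ and $y_0$, such that
\[
f(x,y_0)-k(x)\le f(x_0,y_0)\le f(x_0,y)+r(y)\qquad (x\in X,\ y\in Y).
\]
These are the saddle point inequalities. Conversely, they force $\sup k\ge w_f(y_0)-f(x_0,y_0)$ and $\sup r\ge f(x_0,y_0)-v_f(x_0)$. For the last assertion, note that $f(x,y_0)+\inf z\le f(x_0,y)+\sup z$ for all $x$ and $y$.
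\end{proof}

Let $P:=C(X)\times C(Y)$, with the norm $\|(s,u)\|:=\|s\|_\infty+\|u\|_\infty$. For $p=(s,u)\in P$ the function
\[
f_p(x,y):=f(x,y)+s(x)+u(y)
\]
again satisfies (A1)--(A4). We write $v_p,w_p,V_p,W_p,\Delta_p$ for the associated quantities. When $p$ is replaced by $q$, the first four change by at most $\|p-q\|$, and $\Delta_p$ changes by at most $2\|p-q\|$. Put
\[
E_f:=\{p\in P: f_p \mbox{ has a saddle point}\},\qquad Z_f:=\{p\in P:\Delta_p=0\}.
\]
The next result extends the dense principle \cite[Theorem 3.6]{KMZ} to every $f$, and gives its converse for bounded $f$.

\begin{theo}\label{dense}
Let $f$ satisfy {\rm (A1)--(A4)}.
\begin{enumerate}
\item[(a)] For every $p\in P$ we have $\dist(p,E_f)=\Delta_p/2$. Hence $Z_f=\overline{E_f}$, and $Z_f$ is a nonempty complete metric space.
\item[(b)] If $f$ is bounded, then $E_f$ is dense in $P$ if and only if $f$ has the form $f_1(x)+f_2(y)$.
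\end{enumerate}
\end{theo}

\begin{proof}
(a) If $q\in E_f$, then $\Delta_q=0$, so $\Delta_p\le2\|p-q\|$. Given $\eps>0$, choose $x_0,y_0$ with $w_p(y_0)-v_p(x_0)<\Delta_p+\eps$, and apply Theorem~\ref{exact} to $f_p$. Constants do not affect saddle points, so $q:=p+(\frac12\|k\|_\infty-k,\ r-\frac12\|r\|_\infty)$ belongs to $E_f$. Also $\|q-p\|<(\Delta_p+\eps)/2$.

(b) If $f$ has this form, then $Z_f=P$. If it does not, there are $x_1\ne x_2$ and $y_1\ne y_2$ with
\[
d:=f(x_1,y_1)+f(x_2,y_2)-f(x_1,y_2)-f(x_2,y_1)>0 .
\]
By prescribing the values of $s$ and $u$ at these points we find $p$ such that $f_p(x_i,y_j)$ equals $d/2$ for $i=j$ and $0$ for $i\neq j$. The bounded function $\varphi:=\min_j f_p(\cdot,y_j)$ is less than $d/8$ near $x_1$ and $x_2$. The bounded function $\psi:=\max_i f_p(x_i,\cdot)$ is greater than $3d/8$ near $y_1$ and $y_2$. By complete regularity there are $k\in C(X)$ and $r\in C(Y)$ with $k(x_i)=r(y_j)=0$, $\varphi-k\le d/8$ and $\psi+r\ge3d/8$. For $q:=p+(-k,r)$ we get $V_q\le d/8$ and $W_q\ge3d/8$, so $q\notin Z_f$.
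\end{proof}

Thus a generic principle for saddle points cannot in general hold in $P$. The largest set in which $E_f$ can be residual is $Z_f$.

\section{Generic variational principle for saddle points}

From now on, $B(p,\rho)$ denotes an open ball of the metric space $Z_f$, and open sets of perturbations are open relative to $Z_f$. We use porosity in its strong, uniform sense, as in \cite{DR}.

\begin{defi}
A set $N\subset Z_f$ is porous if there are $\lambda\in(0,1]$ and $\rho_0>0$ such that for all $p\in Z_f$ and $\rho\in(0,\rho_0]$ some $q\in Z_f$ satisfies
\begin{equation}\label{por}
B(q,\lambda\rho)\subset B(p,\rho)\setminus N .
\end{equation}
A countable union of porous sets is called $\sigma$-porous.
\end{defi}

Porous sets are nowhere dense, so the complement of a $\sigma$-porous set contains a dense $G_\delta$-subset of $Z_f$.

We recall the game $G(X)$ used, with various winning rules, by Michael \cite{Mi}, by Kenderov and Moors \cite{KM}, and in \cite{CKR}. Two players $\Sigma$ and $\Omega$ alternately choose nonempty subsets
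\[
A_1\supset D_1\supset A_2\supset D_2\supset\cdots
\]
of $X$. The sets $A_n$, chosen by $\Sigma$, are arbitrary. The set $D_n$, chosen by $\Omega$, must be relatively open in $A_n$. By a strategy we always mean a strategy of $\Omega$, that is, a rule $\omega$ assigning a legal move $D_n$ to each position $(A_1,D_1,\dots,A_n)$. A play in which $\Omega$ follows $\omega$ is an $\omega$-play. For the moment we fix no winning rule.

For $p\in Z_f$ and $\delta>0$ consider the nonempty closed sets
\[
L_p(\delta):=\{x: v_p(x)\ge V_p-\delta\},\qquad M_p(\delta):=\{y: w_p(y)\le W_p+\delta\},
\]
and the families $\cL_p:=\{L_p(\delta):\delta>0\}$ and $\cM_p:=\{M_p(\delta):\delta>0\}$. We have
\begin{equation}\label{stab}
L_q(\delta)\subset L_p(\delta+2\|p-q\|).
\end{equation}
Two families of sets will be called \emph{equivalent} if every member of either family contains a member of the other.

\begin{theo}\label{generic}
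Let $f$ satisfy {\rm (A1)--(A4)} and let $\omega$ be any strategy in $G(X)$. There is a $\sigma$-porous set $N\subset Z_f$ such that for every $p\in Z_f\setminus N$ the family $\cL_p$ is equivalent to $\{\overline{A_n}\}_n$ for some $\omega$-play. The same holds for $\cM_p$ and strategies in $G(Y)$.
\end{theo}

The proof needs three lemmas. Call $N\subset Z_f$ \emph{thin with radius $\rho_0>0$} if for all $p\in N$ and $\rho\in(0,\rho_0]$ some $q\in Z_f$ satisfies \eqref{por} with $\lambda=1/4$. A thin set is porous with $\lambda=1/8$. Indeed, given $p\in Z_f$, either $B(p,\rho/2)$ misses $N$, or we can use thinness at a point of $N\cap B(p,\rho/2)$ with $\rho/2$ in place of $\rho$. Let $\cI$ be the family of countable unions of thin sets. It is closed under taking subsets and countable unions.

An indexed family of sets is $\sigma$-disjoint if it splits into countably many pairwise disjoint subfamilies. The first lemma is a form of the standard fact that $\sigma$-porosity is a local property, cf.\ \cite{Zaj}.

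\begin{lem}\label{glue}
Let $\{Q_i\}_i$ be a $\sigma$-disjoint family of open subsets of $Z_f$, and let $N_i\subset Q_i$ belong to $\cI$. Then $\bigcup_iN_i\in\cI$.
\end{lem}

\begin{proof}
We may assume that the $Q_i$ are pairwise disjoint. Write $N_i=\bigcup_{j\ge1}N_{ij}$, where $N_{ij}$ is thin with radius $\rho_{ij}$. Let $T_{jm}$ consist of those $p$ for which, for some $i$,
\[
p\in N_{ij},\qquad \rho_{ij}\ge1/m,\qquad B(p,1/m)\subset Q_i .
\]
For such $p$ and $i$ we have $T_{jm}\cap B(p,1/m)\subset N_{ij}$. So $T_{jm}$ is thin with radius $1/m$. Finally, $\bigcup_iN_i=\bigcup_{j,m}T_{jm}$.
\end{proof}

For $A\subset X$ put
\[
O(A):=\{p\in Z_f: L_p(\delta)\subset A\mbox{ for some }\delta>0\}.
\]
By \eqref{stab}, $L_p(\delta)\subset A$ implies $B(p,\delta/2)\subset O(A)$, so $O(A)$ is open. Also $O(A\cap A')=O(A)\cap O(A')$ and $O(\emptyset)=\emptyset$.

\begin{lem}\label{local}
Let $p\in Z_f$, $\rho>0$, and let the open set $U\subset X$ meet $L_p(\rho/8)$. Then $B(q,\rho/4)\subset B(p,\rho)\cap O(U)$ for some $q\in Z_f$.
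\end{lem}

\begin{proof}
Take $x_0\in U\cap L_p(\rho/8)$ and $y_0\in M_p(\rho/8)$. Since $\Delta_p=0$, Theorem~\ref{exact} applied to $f_p$ gives $k$ and $r$ with $\|k\|_\infty+\|r\|_\infty\le\rho/4$. Let $h:X\to[0,1]$ be continuous, with $h(x_0)=0$ and $h=1$ off $U$. Put
\[
q:=p+\left(-k-\tfrac{\rho}{2}h,\ r\right).
\]
Then $\|q-p\|\le3\rho/4$, and $(x_0,y_0)$ is a saddle point of $f_q$, so $q\in Z_f$. For $x\notin U$ we have $v_q(x)\le f_q(x,y_0)\le V_q-\rho/2$. Thus $L_q(\delta)\subset U$ for all $\delta<\rho/2$, which gives $B(q,\rho/4)\subset O(U)$.
\end{proof}

The moves of $\Omega$ are only relatively open, so Lemma~\ref{local} does not apply to them directly. We get around this by means of an ordinal rank.

\begin{lem}\label{rank}
Let $\{D^\xi\}_{\xi<\gamma}$ be a partition of a set $A\subset X$, indexed by ordinals, such that $H_\xi:=\bigcup_{\eta<\xi}D^\eta$ is relatively open in $A$ for every $\xi\le\gamma$. Then
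\[
N:=O(A)\setminus\bigcup_{\xi<\gamma}O(D^\xi)\in\cI .
\]
\end{lem}

\begin{proof}
For $p\in O(A)$ let $\alpha(p)$ be the least $\xi\le\gamma$ with $p\in O(H_\xi)$. The set $N$ is the union of the sets
\[
N_m:=\{p\in N: B(p,1/m)\subset O(H_{\alpha(p)})\},\qquad m\ge1 .
\]
If $p,p'\in N_m$ and $\|p-p'\|<1/m$, then $\alpha(p')\le\alpha(p)$, and by symmetry $\alpha(p')=\alpha(p)$.

We show that $N_m$ is thin. Let $p\in N_m$ and $0<\rho\le1/m$. Choose $\delta\in(0,\rho/8]$ with $L_p(\delta)\subset H_{\alpha(p)}$. Since $p\in N$, the set $L_p(\delta)$ lies in no single member of the partition. So it meets $D^\xi$ and $D^\eta$ for some $\xi<\eta<\alpha(p)$. Take an open $U\subset X$ with $U\cap A=H_{\xi+1}$. It meets $L_p(\rho/8)$, and Lemma~\ref{local} gives $q\in Z_f$ with
\[
B(q,\rho/4)\subset B(p,\rho)\cap O(U)\subset O(A)\cap O(U)=O(H_{\xi+1}).
\]
On $B(q,\rho/4)$ we therefore have $\alpha\le\xi+1<\alpha(p)$, whereas $\alpha=\alpha(p)$ on $N_m\cap B(p,\rho)$. Hence $B(q,\rho/4)$ misses $N_m$.
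\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
We build a tree. A node of level $n\ge1$ is a pair $(R,\pi)$, where $R\subset Z_f$ is open, $\pi=(A_1,D_1,\dots,A_n,D_n)$ is a partial $\omega$-play, and
\begin{equation}\label{node}
R\subset O(D_n),\qquad A_n\subset L_p(1/n)\ \mbox{ for all }p\in R .
\end{equation}
The only node of level $0$ consists of $Z_f$ and the empty play, with $D_0:=X$.

Let $(R,\pi)$ be a node of level $n\geq 0$ and put $d:=1/(5n+5)$. By A.\,H.~Stone's theorem, every open cover of a metric space has a $\sigma$-discrete open refinement \cite[Theorem 4.4.1]{En}. So $R$ is the union of a $\sigma$-disjoint family of nonempty open sets $Q$ of diameter at most $d$. For each such $Q$ pick $p_Q\in Q$ and put $A:=D_n\cap L_{p_Q}(3d)$. By \eqref{stab},
\[
L_p(d)\subset L_{p_Q}(3d)\subset L_p(5d)\qquad(p\in Q).
\]
Hence $Q\subset O(A)$, and $A\subset L_p(1/(n+1))$ for all $p\in Q$.

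By transfinite recursion, and for as long as $A^\xi\neq\emptyset$, define
\[
A^\xi:=A\setminus\bigcup_{\eta<\xi}D^\eta,\qquad D^\xi:=\omega(\pi,A^\xi).
\]
Each $D^\xi$ is nonempty and relatively open in $A^\xi$. So the recursion ends with a partition of $A$ to which Lemma~\ref{rank} applies, and
\[
N_Q:=Q\setminus\bigcup_\xi O(D^\xi)\in\cI .
\]
The successors of $(R,\pi)$ are the pairs $\big(Q\cap O(D^\xi),(\pi,A^\xi,D^\xi)\big)$, for all $Q$ and $\xi$. They satisfy \eqref{node} at level $n+1$.

For fixed $Q$ the sets $Q\cap O(D^\xi)$ are pairwise disjoint. By induction on $n$, the sets $R$ of all the nodes of level $n$ form a $\sigma$-disjoint indexed family, and so do all the sets $Q$ used at that level. By Lemma~\ref{glue}, the union $N$ of the sets $N_Q$ over all levels belongs to $\cI$. In particular it is $\sigma$-porous.

Let $p\in Z_f\setminus N$. Whenever $p$ lies in the open set of a node, it lies in the open set of one of its successors. We thus obtain an infinite branch, and with it an $\omega$-play. By \eqref{node} there are $\delta_n>0$ with
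\[
L_p(\delta_n)\subset D_n\subset\overline{A_n}\subset L_p(1/n),
\]
which is the required equivalence. The assertion about $\cM_p$ follows by considering the function $(y,x)\mapsto-f(x,y)$.
\end{proof}

\section{Converse of the generic variational principle}

Let $Y_X$ be the set of all upper semicontinuous functions $y:X\to\R_+$ with $\|y\|_\infty<1$, equipped with the uniform metric. It is an open subset of the complete metric space of all bounded nonnegative upper semicontinuous functions, so it is completely metrizable. Define
\[
e:X\times Y_X\to[0,1],\qquad e(x,y):=y(x).
\]
This function is bounded, upper semicontinuous in $x$ and $1$-Lipschitz in $y$, so it satisfies (A1)--(A4). In this section $Y=Y_X$ and $f=e$.

\begin{theo}\label{converse}
For every $\sigma$-porous set $N\subset Z_e$ there is a strategy $\omega$ in $G(X)$ such that for every $\omega$-play the family $\{\overline{A_n}\}_n$ is equivalent to $\cL_p$ for some $p\in Z_e\setminus N$.
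\end{theo}

We will encode the moves of $\Sigma$ by perturbations. Say that $p=(s,u)\in P$ \emph{exposes} a nonempty closed set $F\subset X$ \emph{with margin $c>0$} if, for some $y_0\in Y_X$ and $a\in\R$,
\begin{gather}
s+y_0=a\ \mbox{ on }F,\qquad s+y_0\le a-c\ \mbox{ on }X\setminus F,\label{ex1}\\
y(x)+u(y)\ge y_0(x)+u(y_0)\qquad(x\in F,\ y\in Y_X).\label{ex2}
\end{gather}
In this case $(x,y_0)$ is a saddle point of $e_p$ for each $x\in F$, and $v_p(x)\le e_p(x,y_0)\le V_p-c$ for $x\notin F$. Thus $p\in Z_e$ and
\begin{equation}\label{ex3}
L_p(\delta)=F\qquad(0<\delta<c).
\end{equation}
Every nonempty closed $F$ is exposed by some $p$. Indeed, let $y_0$ be $1/2$ on $F$ and $0$ elsewhere, and take $s:=0$ and $u(y):=\|y-y_0\|_\infty$.

\begin{lem}\label{step}
Let $p$ expose $F$, let $N\subset Z_e$ be porous, and let $\theta>0$. There are a nonempty relatively open subset $H$ of $F$ and an open set $Q\subset B(p,\theta)\setminus N$ such that every nonempty closed subset of $\overline H$ is exposed by an element of $Q$.
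\end{lem}

\begin{proof}
Let $p=(s,u)$ and $y_0,a,c$ be as in \eqref{ex1} and \eqref{ex2}, and let $\lambda,\rho_0$ be porosity constants of $N$. Fix $\rho\in(0,\rho_0]$ with $3\rho\le\min\{c,\theta\}$, and put
\[
\eps:=\lambda\rho/7,\qquad u_0(y):=u(y)+2\rho\min\{1,\|y-y_0\|_\infty/\eps\}.
\]
The pair $p_0:=(s,u_0)$ still exposes $F$, so $p_0\in Z_e$. By porosity there is $q=(s_1,u_1)\in Z_e$ with
\[
Q:=B(q,7\eps)\subset B(p_0,\rho)\setminus N\subset B(p,\theta)\setminus N .
\]
In particular, $\|s_1-s\|_\infty<\rho$ and $\|u_1-u_0\|_\infty<\rho$.

\smallskip

\emph{Step 1: near minimizers in $Y_X$.} Consider the nonempty open sets
\[
K:=\{y\in Y_X:\|y-y_0\|_\infty<\eps\},\qquad K':=\{y\in K: u_1(y)<\inf_Ku_1+\eps\}.
\]
We claim that
\begin{equation}\label{near}
y(x)+u_1(y)\ge y'(x)+u_1(y')-3\eps\qquad(x\in F,\ y\in Y_X,\ y'\in K').
\end{equation}
For $y\in K$ this holds because $\|y-y'\|_\infty<2\eps$ and $u_1(y)>u_1(y')-\eps$. For $y\notin K$ we have $u_0(y)=u(y)+2\rho$, so by \eqref{ex2}
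\[
y(x)+u_1(y)>y(x)+u(y)+\rho\ge y_0(x)+u(y_0)+\rho>y_0(x)+u_1(y_0).
\]
Since $y_0\in K$, the claim follows from the first case.

Fix $y_1\in K'$. As $K'$ is open and $\|y_1\|_\infty<1$, there is $\eta>0$ such that every upper semicontinuous $y'$ with $y_1\le y'\le y_1+2\eta$ belongs to $K'$.

\smallskip

\emph{Step 2: the set $H$.} Put $t:=s_1-s$, $T:=\sup_Ft$ and $F_1:=\{x\in F:t(x)>T-\eps\}$. The set $F_1$ is nonempty and relatively open in $F$. Consider the bounded upper semicontinuous function
\[
\varphi:=s_1+y_1=(s+y_0)+t+(y_1-y_0),
\]
and let $m:=\inf_{F_1}\varphi$. By \eqref{ex1}, $m\ge a+T-2\eps$, and $\varphi\le a+T+\eps$ on $F$. The last inequality also holds off $F$, because $t\le T+2\rho\le T+c$ everywhere. Thus $\varphi\le m+3\eps$ on $X$.

The open set $U:=\{x\in X:\varphi(x)<m+\eta\}$ contains a point $x_1\in F_1$. Take a continuous $h:X\to[0,1]$ which equals $1$ off $U$ and vanishes on an open neighbourhood $U'$ of $x_1$. Put $H:=F_1\cap U'$. The sets $\{h=0\}\subset U$ and $\{\varphi\ge m\}$ are closed and contain $H$. Therefore
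\begin{equation}\label{flat}
h=0\ \mbox{ and }\ m\le\varphi<m+\eta\ \mbox{ on }\overline H,\qquad
\varphi-3\eps h\le m+\eta\ \mbox{ on }X.
\end{equation}

\smallskip

\emph{Step 3: exposing the subsets of $\overline H$.} Let $F'\subset\overline H$ be nonempty and closed. Note that $F'\subset F$. Define
\[
y'(x):=\begin{cases} m+2\eta-s_1(x), & x\in F',\\ y_1(x), & x\notin F'.\end{cases}
\]
By \eqref{flat}, $y_1\le y'\le y_1+2\eta$. For each $\beta\in\R$ the set
\[
\{y'\ge\beta\}=\{y_1\ge\beta\}\cup\{x\in F':m+2\eta-s_1(x)\ge\beta\}
\]
is closed. So $y'$ is upper semicontinuous, and $y'\in K'$. Put
\[
s':=s_1-3\eps h,\qquad
u'(y):=\max\Big\{u_1(y),\ u_1(y')+\sup_{x\in F'}\big(y'(x)-y(x)\big)\Big\}.
\]
The function $u'$ is continuous, $u'(y')=u_1(y')$, and $0\le u'-u_1\le3\eps$ by \eqref{near}. From its definition, $y(x)+u'(y)\ge y'(x)+u'(y')$ for all $x\in F'$ and $y\in Y_X$. By \eqref{flat}, $s'+y'=m+2\eta$ on $F'$ and $s'+y'\le m+\eta$ off $F'$. Hence $p':=(s',u')$ exposes $F'$ with margin $\eta$. In particular $p'\in Z_e$, and since $\|p'-q\|\le6\eps$, we have $p'\in Q$.
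\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Write $N=\bigcup_{n\ge1}N_n$ with $N_n$ porous, and put $Q_0:=Z_e$. All the choices below are made by fixed choice functions, so they depend only on the position.

Suppose that $\Sigma$ has played $A_n$, and that $\overline{A_n}$ is exposed, with margin $c_n$, by an element $p_n$ of the open set $Q_{n-1}$. For $n=1$ such an element exists, as noted above. Choose $\theta_n>0$ with
\[
\theta_n\le\min\{1/n,\ c_n/4\},\qquad \overline{B(p_n,\theta_n)}\subset Q_{n-1}.
\]
Lemma~\ref{step} gives a nonempty relatively open $H_n\subset\overline{A_n}$ and an open $Q_n\subset B(p_n,\theta_n)\setminus N_n$. Let $\Omega$ answer with $D_n:=A_n\cap H_n$, which is nonempty and relatively open in $A_n$. Any next move of $\Sigma$ satisfies $\overline{A_{n+1}}\subset\overline{H_n}$, so $\overline{A_{n+1}}$ is exposed by some $p_{n+1}\in Q_n$. This defines $\omega$.

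In an $\omega$-play the sets $Q_n$ are nonempty, their diameters tend to $0$, and $\overline{Q_n}\subset Q_{n-1}$. As $Z_e$ is complete, they have a common point $p$, and $p\notin N$. Since $\|p-p_n\|<\theta_n$, \eqref{stab} and \eqref{ex3} give
\[
L_p(\theta_n)\subset L_{p_n}(3\theta_n)=\overline{A_n}=L_{p_n}(\theta_n)\subset L_p(3\theta_n).
\]
As $\theta_n\to0$, the families $\cL_p$ and $\{\overline{A_n}\}_n$ are equivalent.
\end{proof}

\section{Existence, uniqueness and well-posedness of saddle points}

Let $p\in Z_f$. As in \cite{KMZ}, the saddle point problem for $f_p$ is well-posed if $f_p$ has a unique saddle point, and this point is the limit of every sequence $\{(x_n,y_n)\}_n$ with $v_p(x_n)\to V_p$ and $w_p(y_n)\to W_p$.

A metric $d$ on $X$ fragments $X$ if every nonempty subset of $X$ has nonempty relatively open subsets of arbitrarily small $d$-diameter. We consider three conditions on a space $X$:
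\begin{itemize}
\item[(C1)] there is a strategy in $G(X)$ all of whose plays satisfy $\bigcap_n\overline{A_n}\ne\emptyset$;
\item[(C2)] $X$ is fragmented by some metric;
\item[(C3)] $X$ is fragmented by a complete metric whose topology contains that of $X$.
\end{itemize}
Conditions of this kind were used for generic minimization in \cite{CKR}. All \v Cech-complete spaces and all countably compact spaces satisfy (C1). All metrizable spaces satisfy (C2). Condition (C3) holds for completely metrizable spaces, for scattered spaces, and for weakly compact subsets of Banach spaces with the weak topology, see \cite{Na}.

We say that a family of sets converges to a point if each neighbourhood of the point contains a member of the family. If a nested family of nonempty closed sets converges to $x$, then its intersection is $\{x\}$. The next lemma is essentially the game characterization of fragmentability of Kenderov and Moors \cite{KM}, and the partitions in its proof go back to Ribarska \cite{Ri}. We include the argument for the form we need.

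\begin{lem}\label{frag}
Condition {\rm (C2)} holds if and only if there is a strategy in $G(X)$ such that in all of its plays $\bigcap_n\overline{A_n}$ has at most one point. Condition {\rm (C3)} holds if and only if there is a strategy such that in all of its plays $\{\overline{A_n}\}_n$ converges. In particular, {\rm (C3)} implies {\rm (C1)} and {\rm (C2)}.
\end{lem}

\begin{proof}
Let $d$ fragment $X$. Given $A_n$, take an open $U$ such that $U\cap\overline{A_n}$ is nonempty and has $d$-diameter less than $1/n$. Take an open $U'$ which meets $A_n$ and satisfies $\overline{U'}\subset U$, and play $D_n:=A_n\cap U'$. Then $\overline{A_{n+1}}$ has $d$-diameter less than $1/n$, so $\bigcap_n\overline{A_n}$ has at most one point. If $d$ is as in (C3), the sets $\overline{A_n}$ are $d$-closed. They then converge to a point with respect to $d$, and hence in $X$.

Conversely, let $\omega$ be a strategy of either kind. We construct partitions $\cD_0=\{X\},\cD_1,\dots$ of $X$ into locally closed sets, where each $D\in\cD_n$ is the last move of a partial $\omega$-play $\pi_D$ (empty for $n=0$). We exhaust $D\in\cD_n$ by transfinite recursion. The remainder $R$ at any stage is relatively closed in $D$, hence locally closed. If $R\neq\emptyset$, regularity gives a nonempty relatively open $A\subset R$ with $\overline A\subset R$. We remove $D':=\omega(\pi_D,A)$ from $R$, put $D'$ in $\cD_{n+1}$, and set $\pi_{D'}:=(\pi_D,A,D')$. These partitions have two properties.
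\begin{enumerate}
\item[(i)] For every nonempty $S\subset X$ and every $n$ there is $D\in\cD_n$ such that $S\cap D$ is nonempty and relatively open in $S$. This follows by induction, taking at each level the first removed set which meets $S\cap D$.
\item[(ii)] Every decreasing sequence of sets $D_n\in\cD_n$ comes from an $\omega$-play with $\overline{A_{n+1}}\subset D_n\subset A_n$.
\end{enumerate}
By (ii), two distinct points $x,x'$ lie in different members of some $\cD_n$. Put $d(x,x'):=1/n$ for the least such $n$. This defines an ultrametric, which fragments $X$ by (i).

Suppose that all $\omega$-plays converge. By (ii), every decreasing sequence $D_n\in\cD_n$ then converges in $X$ to the unique point of $\bigcap_nD_n$. The members which contain a given $x$ are $d$-neighbourhoods of $x$ and converge to $x$, so the topology of $d$ contains that of $X$. A $d$-Cauchy sequence is eventually in one member $D_n$ of each $\cD_n$, so it $d$-converges to the point of $\bigcap_nD_n$. Thus (C3) holds.
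\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
Let $X$ and $Y$ be completely regular spaces, and let $f:X\times Y\to[-\infty,+\infty]$ satisfy {\rm (A1)--(A4)}.
\begin{enumerate}
\item[(a)] If $X$ and $Y$ satisfy {\rm (C1)}, then $f_p$ has a saddle point for all $p\in Z_f$ outside a $\sigma$-porous subset of $Z_f$.
\item[(b)] If $X$ and $Y$ satisfy {\rm (C2)}, then $f_p$ has at most one saddle point for all $p\in Z_f$ outside a $\sigma$-porous subset of $Z_f$.
\item[(c)] If $X$ and $Y$ satisfy {\rm (C3)}, then the saddle point problem for $f_p$ is well-posed for all $p\in Z_f$ outside a $\sigma$-porous subset of $Z_f$.
\end{enumerate}
Conversely, if the conclusion of (a), (b) or (c) holds for the single function $e$ on $X\times Y_X$, then $X$ satisfies {\rm (C1)}, {\rm (C2)} or {\rm (C3)}, respectively. Hence each of these conditions on $X$ is necessary and sufficient for the corresponding conclusion to hold for every complete metric space $Y$ and every $f$ satisfying {\rm (A1)--(A4)}.
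\end{theo}

\begin{proof}
For $p\in Z_f$ the set of saddle points of $f_p$ is $\bigcap\cL_p\times\bigcap\cM_p$. The problem is well-posed if and only if both $\cL_p$ and $\cM_p$ converge. The ``if'' part is immediate. For the other part, let $(x_0,y_0)$ be the solution. If a neighbourhood $U$ of $x_0$ contained no $L_p(1/n)$, then points $x_n\in L_p(1/n)\setminus U$ would give a sequence $\{(x_n,y_0)\}_n$ contradicting well-posedness. The same argument applies to $\cM_p$.

Equivalent families have the same intersection and the same limit, if any. So (a), (b) and (c) follow by applying Theorem~\ref{generic}, in $X$ and in $Y$, to the strategies given by (C1) and Lemma~\ref{frag}.

Now let $f=e$. If the conclusion of (a) holds, then $\bigcap\cL_p\ne\emptyset$ outside a $\sigma$-porous set $N$. If the conclusion of (c) holds, then $\cL_p$ converges outside such a set. For (b), note that $Y_X$ satisfies (C1), so by Theorem~\ref{generic} the set of $p$ with $\bigcap\cM_p=\emptyset$ is $\sigma$-porous. The conclusion of (b) therefore implies that $\bigcap\cL_p$ has at most one point outside a $\sigma$-porous set $N$. In each case Theorem~\ref{converse} gives a strategy in all of whose plays $\{\overline{A_n}\}_n$ has the same property. In the first case this is (C1), and in the other two Lemma~\ref{frag} applies.

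The last assertion follows because $Y_X$ is completely metrizable, and completely metrizable spaces satisfy all three conditions.
\end{proof}

\begin{rem}\rm
Theorems~\ref{dense} and~\ref{main} together strengthen Theorem~\ref{KMZ} as follows. No $p\in P$ with $\|p\|<\Delta_f/2$ produces a saddle point. For every $\eps>0$ the set $\{p\in Z_f:\|p\|<\Delta_f/2+\eps\}$ is nonempty and open in $Z_f$. Under (C1) all of its elements outside a $\sigma$-porous set produce a saddle point, and under (C3) they produce a well-posed problem.

The proof of Theorem~\ref{generic} uses the form of the perturbations only through \eqref{stab} and Lemma~\ref{local}. Both hold, with the same proofs, in the space $\{z\in C(X\times Y):\Delta_{f+z}=0\}$ with the uniform metric. So (a), (b) and (c) hold in that space too.
\end{rem}

For metrizable spaces we use the following theorem of Michael.

\begin{theo}[\cite{Mi}]\label{Michael}
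A metrizable space $X$ is completely metrizable if it has covers $\cD_1,\cD_2,\dots$ with the following properties. For every $n$ and every nonempty $S\subset X$ there is $D\in\cD_n$ such that $S\cap D$ is nonempty and relatively open in $S$. Every filter base which, for each $n$, has a member contained in a member of $\cD_n$ has a cluster point.
\end{theo}

\begin{theo}\label{metr}
For a metrizable space $X$ the following are equivalent:
\begin{enumerate}
\item[(a)] $X$ is completely metrizable;
\item[(b)] for every complete metric space $Y$ and every $f$ satisfying {\rm (A1)--(A4)}, the set of $p\in Z_f$ for which the saddle point problem for $f_p$ is not well-posed is $\sigma$-porous in $Z_f$;
\item[(c)] for all such $Y$ and $f$, the set $Z_f\setminus E_f$ is $\sigma$-porous in $Z_f$.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem~\ref{main} shows that (a) implies (b), and (b) clearly implies (c). Assume (c). By Theorem~\ref{main} there is a strategy $\omega$ as in (C1). Fix a compatible metric on $X$. Let $\Omega$ first shrink $A_n$ to a nonempty relatively open subset $A_n'$ of diameter less than $1/n$, and then answer with $\omega(A_1',D_1,\dots,A_n')$. In every resulting play $\bigcap_n\overline{A_n'}\neq\emptyset$ and $A_{n+1}\subset A_n'$, so $\{\overline{A_n}\}_n$ converges.

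Let $\cD_n$ be the partitions built from this new strategy in the proof of Lemma~\ref{frag}. By (i) they have the first property in Theorem~\ref{Michael}. A filter base as in that theorem determines a decreasing sequence $D_n\in\cD_n$. By (ii) this sequence converges, and hence so does the filter base. Theorem~\ref{Michael} now gives (a).
\end{proof}

\begin{rem}\label{onevar}\rm
Let $Y$ be a single point. Then $r=0$ in Lemma~\ref{local}, so the proof of Theorem~\ref{generic} runs in $C(X)$. Under (C1) it shows that, for a proper lower semicontinuous $\varphi$ bounded below, the functions $s\in C(X)$ for which $\varphi+s$ has no minimum form a $\sigma$-porous set. This sharpens the Baire category conclusion of \cite{CKR}.

The converse, however, needs the second variable. By a result of Sierpi\'nski, there is an uncountable $\lambda'$-set $S\subset[0,1]$, see \cite{Mil}. For such a set, every countable $C\subset[0,1]$ is a relative $G_\delta$-subset of $S\cup C$. So $S$ contains no Cantor set and is not $F_\sigma$, and $X:=[0,1]\setminus S$ is not completely metrizable. Given $f:X\to[-\infty,+\infty)$ satisfying (A1)--(A4), choose a countable $C\subset\dom f$ such that the graph of $f|_C$ is dense in the graph of $f|_{\dom f}$. Then $C$ meets every $L_p(\delta)$. Take open sets $G_n\supset C$ of $[0,1]$ with $\bigcap_nG_n\subset X$. Let $N_n$ be the set of those $p$ which lie in no $O(I\cap X)$, where $I$ is an interval of length less than $1/n$ with $\overline I\subset G_n$. By Lemma~\ref{local}, $N_n$ is porous. For $p\notin\bigcup_nN_n$ the family $\cL_p$ converges to a point of $\bigcap_nG_n\subset X$. Thus every one-variable problem on this $X$ is well-posed outside a $\sigma$-porous set, while by Theorem~\ref{metr} the saddle point principle fails on $X$.
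\end{rem}

\end{document}
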